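# Specification Testing in Linear Random Coefficient Models: Finite-Sample Level and the Minimax Separation Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a specification test for random coefficient models whose level is controlled at every sample size and for every distribution of the coefficients. For the linear model we determine, up to logarithmic factors, the smallest misspecification that can be detected uniformly. Misspecification is measured by the Gaussian-weighted $L^2$ distance between conditional characteristic functions. We assume that the $d$ regressors have a density bounded above and below on a cube, that the conditional characteristic function has smoothness $s>d/4$, and that the outcome has $p\ge0$ moments. The minimax rate is then $n^{-\kappa/(2\kappa+d)}$, where $\kappa$ is the median of $s$, $p+(d+1)/2$ and $2s$. The test attains this rate knowing only an upper bound for $s$. Under the same assumptions and a nondegeneracy condition, its quadratic statistic is asymptotically normal under the null for suitable sieve dimensions. No density, identification or invertibility condition is imposed on the coefficients.

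**Keywords:** Random coefficients, specification testing, characteristic function, minimax separation rate, Radon transform.

*JEL classification:* C12, C14

## 1 Introduction

Economic agents respond differently to the same circumstances, and random coefficients are a common way to describe this. A scalar outcome $Y$ is related to regressors $X\in\mathbb R^d$ by

$$Y=g(X,B),\qquad B\text{ independent of }X,\tag{1.1}$$

where $g$ is known and the distribution of $B$ is not. The main example is the linear model $Y=B_0+X'B_1$.

Breunig and Hoderlein [2016, 2018] test (1.1) by comparing restricted and unrestricted estimators of the conditional characteristic function of $Y$. Their Theorem 2.1 gives a normal limit under the null (we use the numbering of the 2016 version). It assumes that $B$ has a density that a linear sieve approximates well. It also assumes that the Gram matrices of the transformed sieve have bounded generalized inverses and stable rank. Local power is derived along fixed directions. This leaves two questions open. Is there a test that is valid on the whole model? And how small a misspecification can any test detect uniformly?

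We answer the first question for general $g$ and the second for the linear model. Suppose that $X$ has a density bounded above and below on a cube, that the conditional characteristic function has smoothness $s>d/4$ in $x$, and that $E|Y|^p$ is bounded. The case $p=0$ means no moment condition. Put

$$\sigma=p+\frac{d+1}2,\qquad \kappa=\operatorname{median}(s,\sigma,2s),\qquad \rho_n=n^{-\kappa/(2\kappa+d)}.\tag{1.2}$$

In the distance of Breunig and Hoderlein with Gaussian weight, $\rho_n$ is the minimax separation rate up to powers of $\log n$. There are three regimes.

| Smoothness | Rate | Interpretation |
|---|---|---|
| $d/4<s\le\sigma/2$ | $n^{-2s/(4s+d)}$ | as for a simple hypothesis |
| $\sigma/2\le s\le\sigma$ | $n^{-\sigma/(2\sigma+d)}$ | more smoothness does not help |
| $s\ge\sigma$ | $n^{-s/(2s+d)}$ | testing is as hard as estimation |

Thus the classical testing exponent is attainable if and only if $p\ge 2s-(d+1)/2$. The obstruction comes from agents with large slopes. A share $R^{-p}$ of agents with slopes of order $R$ can produce oscillations of frequency $R$ and size about $R^{-\sigma}$ in the center of the outcome distribution. Whether an observed oscillation has such an origin is hard to decide.

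**Extensions.** For nonlinear $g$ of finite Vapnik–Chervonenkis (VC) dimension, including the quadratic Engel curve model, the same test is consistent at the rate $n^{-s/(2s+d)}$, up to logarithms. We do not claim optimality there.

**Related Literature.** Minimum distance estimation of the coefficient distribution goes back to Beran and Millar [1994]; see Lim, Ye and Han [2025] for recent work. Dunker et al. [2019] test features of the coefficient density with the linear model maintained. We know of no earlier minimax theory for testing the model itself.

The rate $n^{-2s/(4s+d)}$ is due to Ingster [1993]. It extends to composite hypotheses of low complexity; see Horowitz and Spokoiny [2001], Gayraud and Pouet [2005] and Breunig and Chen [2024]. The closest result to ours is that of Ai, Chen and Wu [2026] for quantile instrumental regression. Their rate contains the same three-regime expression, with an assumed smoothness index of the null class in the role of $\sigma$. Related upper bounds appear in Bull and Nickl [2013]. Our null class has no prescribed smoothness and is not totally bounded. The main work is to show, from both sides, that its effective index is $p+(d+1)/2$.

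Several tools are borrowed:

- Differences of variance estimators were used for testing by Dette [1999]. Our diagonal correction follows Hartley, Rao and Kiefer [1969].
- Testing a convex hypothesis along a separating direction is classical; see Goldenshluger, Juditsky and Nemirovski [2015]. Bai et al. [2026] choose a direction by sample splitting.
- Moment-matching lower bounds come from Lepski, Nemirovski and Spokoiny [1999] and Juditsky and Nemirovski [2002]; see also Blanchard, Carpentier and Gutzeit [2018] and Kania et al. [2025].
- The index $(d+1)/2$ is familiar from approximation by ridge functions (Makovoz [1996], Siegel and Xu [2024]). Lemma A.3 is a variant of the Radon transform estimates of Oberlin and Stein [1982], proved by a determinant argument in the manner of Drury [1984].

**Overview of Paper.** Section 2 defines the test and gives its level, null limit and power, together with the lower bound. Section 3 treats nonlinear models and Section 4 concludes. All proofs are in the appendix.

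## 2 The Test Statistic and its Properties

### 2.1 The Hypotheses

Throughout, $\varpi$ is the standard normal density and $k(y)=\int e^{ity}\varpi(t)dt=e^{-y^2/2}$. Let $\mathbb H$ be the real Hilbert space of functions $h\in L^2(\varpi)$ with $h(-t)=\overline{h(t)}$. Its inner product is $\langle\cdot,\cdot\rangle$ and its norm is $\|\cdot\|$. For an $\mathbb H$-valued function $\phi$ of $x$, put $\|\phi\|_\varpi^2=E\|\phi(X)\|^2$. Two such functions are

$$\varphi(x,t)=E[e^{itY}\mid X=x],\qquad(\mathcal F_g\mu)(x,t)=\int e^{itg(x,b)}\mu(db).$$

Here $g$ is measurable in $x$ and continuous in $b\in\mathbb R^{d_b}$. Model (1.1) amounts to

$$H_{\rm mod}:\ \varphi(X)=(\mathcal F_g\mu)(X)\text{ a.s. for some probability measure }\mu.$$

The distance of a law $P$ of $(Y,X)$ from the model is

$$\rho(P)=\inf_\mu\|\varphi-\mathcal F_g\mu\|_\varpi .$$

Infima over $\mu$ always range over all probability measures. In the linear case $g(x,b)=\tilde x'b$, with $\tilde x=(1,x')'$ and $b=(b_0,b_1')'$, we write $H_{\rm lin}$ and $\mathcal F$.

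### 2.2 The Test Statistic

**Assumption 1.** *The pairs $(Y_j,X_j)$, $j\le n$, are i.i.d. with law $P$, the sample size $n$ is even, and $X\in[0,1]^d$.*

Let $Z_j\in\mathbb H$ be the function $t\mapsto e^{itY_j}$, so that $\langle Z_j,Z_l\rangle=k(Y_j-Y_l)$. We write $\langle\cdot,\cdot\rangle_n$ for the average of $\langle\cdot,\cdot\rangle$ over the sample. Subscripts $(1)$ and $(2)$ denote averages over its first and second half, and norms are marked in the same way.

Fix an integer $r\ge1$. Our sieves consist of the functions that are polynomials of degree less than $r$ on each dyadic cube of a given side length. We index them by their dimension $m$, and $\mathcal M_n$ is the set of these dimensions with $m\le n$. Let $\Pi_m$ be the $n\times n$ least squares projection matrix of the sieve.

The first statistic compares a restricted and an unrestricted residual sum of squares. Call $m$ *admissible* if all diagonal entries of $\Pi_m$ are at most $1/9$. By Lemma A.1 there is then a unique $\gamma\in\mathbb R^n$ for which

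$$N_m=(\mathrm{Id}-\Pi_m)\operatorname{diag}(\gamma)(\mathrm{Id}-\Pi_m)$$

has unit diagonal. Define

$$S_m=\inf_\mu\|Z-\mathcal F_g\mu\|_n^2-\frac1n\sum_{j,l}(N_m)_{jl}\,k(Y_j-Y_l).$$

The second statistic uses the convexity of the model. Let $\hat\varphi_m$ be the series least squares estimator of $\varphi$ from the first half of the sample, of minimum norm if it is not unique. Let $\hat\varphi_m^0$ be its projection, in $\|\cdot\|_{(2)}$, onto the closure of the convex set of vectors $((\mathcal F_g\mu)(X_j))_{j>n/2}$. With $0/0=0$, define

$$T_m=\frac{\langle\hat\varphi_m-\hat\varphi_m^0,\ Z-\hat\varphi^0_m\rangle_{(2)}}{\|\hat\varphi_m-\hat\varphi_m^0\|_{(2)}}.$$

For $\alpha\in(0,1)$ put $\alpha_n=\alpha/(3|\mathcal M_n|)$. The test rejects if, for some $m\in\mathcal M_n$, one of the following holds:

$$m\text{ is admissible and }\ nS_m>c_m:=\|N_m-\mathrm{Id}\|_F\sqrt{2/\alpha_n}+2/\alpha_n,\tag{2.1}$$

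$$T_m>2\sqrt{\log(1/\alpha_n)/n}.\tag{2.2}$$

Here $\|\cdot\|_F$ is the Frobenius norm.

### 2.3 The Statistic under the Null Hypothesis

**Theorem 2.1.** *Under Assumption 1 and $H_{\rm mod}$, the test rejects with probability at most $\alpha$, conditionally on $X_1,\dots,X_n$.*

The coefficients may be discrete, heavy tailed or unidentified. The remaining results concern the following class of laws.

**Assumption 2.** *For constants $s\in(0,r]$, $p\ge0$ and $L\ge2$, the law $P$ belongs to the class $\mathcal P=\mathcal P(s,p,L)$ defined by:*

1. *$X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.*
2. *For each sieve dimension $m$, some sieve function $\varphi_m$ with coefficients in $\mathbb H$ satisfies $\|\varphi-\varphi_m\|_\varpi\le Lm^{-s/d}$.*
3. *$E|Y|^p\le L$. This condition is void if $p=0$.*

The critical value in (2.1) is conservative. For a single sieve dimension, normal critical values are available. Let $\hat\xi=(\mathrm{Id}-\Pi_m)Z$ and

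$$\hat\varsigma_m^2=\sum_{j\ne l}(N_m)_{jl}^2\langle\hat\xi_j,\hat\xi_l\rangle^2 .$$

**Theorem 2.2.** *Let Assumptions 1–2 and $H_{\rm lin}$ hold, with $\operatorname{Var}(k(Y)\mid X)\ge c_0>0$. Let $m\asymp n^\zeta$, where*

$$\max\Big\{\frac{2d}{4s+d},\frac{2d}{2\sigma+d}\Big\}<\zeta<1 .$$

*Then $nS_m/(\sqrt2\,\hat\varsigma_m)\to\mathcal N(0,1)$ in distribution, uniformly over these laws.*

**Remark 2.1** (Comparison to Breunig and Hoderlein). The variance condition is their Assumption 3, and Assumption 2(2) corresponds to their Assumption 4(ii). Nothing replaces their Assumptions 4(i) and 4(iii)–(v) on the coefficient density and its sieve. In exchange, Theorem 2.2 uses a modified statistic and is confined to the linear model, the Gaussian weight and the design in Assumption 2(1).

**Remark 2.2** (A primitive condition). Under $H_{\rm lin}$, the bound $E|B|^p<\infty$ with $d/4<p\le r$ implies Assumptions 2(2)–(3) with $s=p$ and some $L$. Indeed, on cubes of side $h$, approximate $e^{it\tilde x'b}$ by its Taylor polynomial if $h|b_1|\le1$ and by zero otherwise. The error is at most $C(h|b_1|)^p$, and this can be integrated over $b$.

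### 2.4 Uniform Consistency against Local Alternatives

**Theorem 2.3.** *Let $g$ be linear, let Assumption 1 hold, and let $d/4<s\le r$, $p\ge0$ and $L\ge2$. There is a constant $C$ such that, with $\rho_n$ as in (1.2),*

$$\inf\big\{P(\text{the test rejects}):\ P\in\mathcal P,\ \rho(P)\ge(\log n)^C\rho_n\big\}\to1 .$$

The test does not use $s$, $p$, $L$ or the density of $X$. The statistic $S_m$ delivers the first two regimes and $T_m$ the third.

### 2.5 A Matching Lower Bound

**Theorem 2.4.** *Let $g$ be linear, let Assumption 1 hold, and let $0<s\le r$, $p\ge0$ and $L\ge2$. There is a constant $C$ with the following property. If a sequence of tests has asymptotic level $\alpha$ uniformly over the laws in $\mathcal P$ that satisfy $H_{\rm lin}$, then*

$$\limsup_n\ \inf\big\{P(\text{the test rejects}):\ P\in\mathcal P,\ \rho(P)\ge(\log n)^{-C}\rho_n\big\}\le\alpha .$$

*This remains true if $X$ is known to be uniformly distributed.*

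The competing tests may use $s$, $p$ and $L$, and need to be valid only within $\mathcal P$. For $s>d/4$, therefore, adaptation and finite-sample validity on the whole model together cost at most a logarithmic factor.

## 3 Extensions

Say that $g$ is *of VC type* if the sets $\{(x,y):y\le g(x,b)\}$, $b\in\mathbb R^{d_b}$, form a class of finite VC dimension. This holds whenever $g$ is linear in $b$. An example is $Y=B_0+B_1X+B_2X^2$, where the law of $B$ is in general not identified.

**Proposition 3.1.** *Let $g$ be of VC type, let Assumption 1 hold, and let $0<s\le r$. For some constant $C$, the power of the test tends to one uniformly over all $P\in\mathcal P(s,0,L)$ with $\rho(P)\ge(\log n)^Cn^{-s/(2s+d)}$.*

## 4 Conclusion

The random coefficient specification can be tested with guaranteed level and no restriction on the coefficients. In the linear model under Assumption 2 with $s>d/4$, the minimax exponent is given by (1.2), so the tails of the outcome matter even though characteristic functions are bounded. We have not determined the exact logarithmic factors, the optimal rate for $s\le d/4$, or the optimal rate for nonlinear $g$. We also have not studied computation or numerical performance.

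## Mathematical Appendix

Put $\ell=\log n$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $P$. "W.h.p." means with probability tending to one, uniformly over the laws considered. Except in Theorem 2.1 and Lemma A.1(a), $n$ is large. Fourier transforms are $\hat f(\zeta)=\int e^{i\zeta'u}f(u)du$. Fix an even integer $M>\max(s,\sigma)$ and write

$$\xi_j=Z_j-\varphi(X_j),\qquad\Delta_\mu=\mathcal F_g\mu-\varphi,\qquad\delta_n=n^{-\sigma/(2\sigma+d)},\qquad w_R(y)=\min(1,|y|/R)^M .$$

Given the design, the $\xi_j$ are independent and centered, with $\|\xi_j\|\le2$ and $E\|\xi_j\|^2\le1$. Lemmas A.1–A.7 are proved in the Technical Appendix.

### Proofs of Section 2

Write $N=N_m$. Since $N$ has unit diagonal,

$$nS_m=I_n-U_m-2\,II_m-III_m,\tag{A.1}$$

where

$$I_n=n\inf_\mu\{\|\Delta_\mu\|_n^2-2\langle\xi,\Delta_\mu\rangle_n\},\qquad U_m=\sum_{j\ne l}N_{jl}\langle\xi_j,\xi_l\rangle,$$

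$$II_m=n\langle N\varphi,\xi\rangle_n,\qquad III_m=n\langle N\varphi,\varphi\rangle_n .$$

Given the design, $U_m$ and $II_m$ are centered and uncorrelated. By Lemma A.1(a), for any sieve function $\varphi_m$,

$$\operatorname{Var}U_m\le2\|N-\mathrm{Id}\|_F^2,\qquad\operatorname{Var}II_m\le\tfrac32III_m,\qquad0\le III_m\le\tfrac32n\|\varphi-\varphi_m\|_n^2.\tag{A.2}$$

**Proof of Theorem 2.1.** Condition on the design. Under the null, $I_n\le0$. By Chebyshev's inequality, the probability of (2.1) is at most

$$\frac{2\|N-\mathrm{Id}\|_F^2+6\,III_m}{(c_m+III_m)^2}\le\frac{2\|N-\mathrm{Id}\|_F^2}{c_m^2}+\frac3{2c_m}\le2\alpha_n .$$

Now condition also on the first half of the sample, and let $e=(\hat\varphi_m-\hat\varphi^0_m)/\|\hat\varphi_m-\hat\varphi^0_m\|_{(2)}$. Under the null, $\varphi$ lies in the convex set onto which we project. Hence $\langle e,\varphi-\hat\varphi_m^0\rangle_{(2)}\le0$, and so $T_m\le\langle e,\xi\rangle_{(2)}$. Since $|\langle e_j,Z_j\rangle|\le\|e_j\|$, Hoeffding's inequality gives $P(T_m>u)\le e^{-nu^2/4}$. Thus (2.2) has probability at most $\alpha_n$. Summing over $m$ completes the proof. ∎

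The next two proofs rest on the following bound. For linear $g$ and $P\in\mathcal P$, w.h.p.

$$I_n/n\ge\tfrac14\rho(P)^2-\ell^C\delta_n^2 .\tag{A.3}$$

To prove it, note that the criterion defining $I_n/n$ is the average of $\|\Delta_\mu\|_{(2)}^2-2\langle\xi,\Delta_\mu\rangle_{(1)}$ and the same expression with the halves exchanged. Apply Lemma A.5 to the second half, conditionally on the first. Then apply Lemma A.4 to the first half. W.h.p. the infimum of the first expression is at least

$$\inf_\mu\big\{\tfrac12\|\Delta_\mu\|_\varpi^2-\ell^C(\delta_n\|\Delta_\mu\|_\varpi+\delta_n^2)\big\}-\ell^C/n\ \ge\ \tfrac14\rho(P)^2-\ell^C\delta_n^2 .$$

The second expression is treated symmetrically, and (A.3) follows.

**Proof of Theorem 2.2.** By (A.3), $-\ell^Cn^{d/(2\sigma+d)}\le I_n\le0$ w.h.p. By (A.2), both $III_m$ and $II_m^2$ are $O_p(nm^{-2s/d})$. The choice of $\zeta$ therefore gives $nS_m=-U_m+o_p(\sqrt m)$.

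Condition on a design for which Lemma A.1(b) holds, and let $\Sigma_j$ be the covariance operator of $\xi_j$. Then $\operatorname{Var}U_m=2\varsigma^2$, where

$$\varsigma^2=\sum_{j,l}(N-\mathrm{Id})_{jl}^2\operatorname{tr}(\Sigma_j\Sigma_l),\qquad0\le\operatorname{tr}(\Sigma_j\Sigma_l)\le1 .$$

Expand the trace in an orthonormal basis of $\mathbb H$ that begins with the constant function $1$. The matrix $((\Pi_m)_{jl}^2)$ is positive semidefinite, and $\langle\Sigma_j1,1\rangle=\operatorname{Var}(k(Y_j)\mid X_j)$. Hence

$$\sum_{j,l}(\Pi_m)_{jl}^2\operatorname{tr}(\Sigma_j\Sigma_l)\ge\sum_{j,l}(\Pi_m)_{jl}^2\langle\Sigma_j1,1\rangle\langle\Sigma_l1,1\rangle\ge c_0^2m .$$

Since $\|N-\mathrm{Id}+\Pi_m\|_F=o(\sqrt m)$, it follows that $\varsigma^2\asymp m$.

The matrix $N$ is block diagonal over cubes, so $U_m$ is a sum of $O(m)$ independent centered terms. In the fourth moment of one term, a product has mean zero unless each of its indices occurs at least twice. There remain $O((n/m)^4)$ products, each of size $O((m/n)^4)$. The fourth moments are thus bounded, and Lyapunov's theorem gives $U_m/(\sqrt2\varsigma)\to\mathcal N(0,1)$.

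It remains to estimate $\varsigma$. The sum $\tilde\varsigma^2=\sum_{j\ne l}N_{jl}^2\langle\xi_j,\xi_l\rangle^2$ has mean $\varsigma^2$ and consists of $O(m)$ independent bounded blocks. So $\tilde\varsigma^2=\varsigma^2+O_p(\sqrt m)$. Lemma A.1(b) gives $\|\hat\xi_j\|\le C$ and $\sum_{l\ne j}N_{jl}^2\le Cm/n$. Therefore

$$|\hat\varsigma_m^2-\tilde\varsigma^2|\le Cm\|\hat\xi-\xi\|_n\le Cm(\|\varphi-\varphi_m\|_n+\|\Pi_m\xi\|_n)=o_p(m).$$

All these bounds are uniform in $P$. ∎

**Proof of Theorem 2.3.** Take $m\asymp n^{2d/(4s+d)}$. The exponent is below one because $s>d/4$. By Lemma A.1, (A.2) and Markov's inequality, w.h.p. $m$ is admissible and

$$|U_m|+2|II_m|+III_m+c_m\le\ell^C\sqrt m .$$

By (A.1) and (A.3), the event (2.1) holds w.h.p. once $\rho(P)\ge\ell^C\max(\delta_n,n^{-2s/(4s+d)})$. By Proposition 3.1, proved below, the test also rejects w.h.p. once $\rho(P)\ge\ell^Cn^{-s/(2s+d)}$. Finally, $\max(s,\min(\sigma,2s))=\kappa$. ∎

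**Proof of Theorem 2.4.** Let $X$ be uniform. Fix a density $q(y)\asymp(1+|y|)^{-M-2}$, scaled so that $\int|y|^pq\le1$. Let $\mu^\circ$ be the law of $B$ under which $B_0\sim q$ and $B_1=0$.

Distances to the model will be bounded as follows. For $\psi\in L^2([0,1]^d)$ put $G(b)=\int\psi(x)k(\tilde x'b)dx$, and suppose that

$$|G(b)|\le\gamma\,(w_R(|b_1|)+R^{-M})\quad\text{for all }b.\tag{A.4}$$

For every $\mu$ we have $E[\psi(X)k(Y)]=\int G\,d\mu-E[\psi(X)\langle\Delta_\mu(X),1\rangle]$. Lemma A.2 thus gives

$$E[\psi(X)k(Y)]\le(\|\psi\|_{L^2}+C\gamma\sqrt R)\,\rho(P)+C\gamma\,(Ew_R(Y)+R^{-M}).\tag{A.5}$$

We also use that, for each derivative $k^{(a)}$ of $k$,

$$\int_{[0,1]^d}k^{(a)}(\tilde x'b)^2dx\le C/|b_1|.\tag{A.6}$$

This follows by integrating first along the coordinate with the largest slope.

Put $\bar s=\max(s,\sigma)$, so that $\kappa=\min(2s,\bar s)$. For each of the rates $n^{-\bar s/(2\bar s+d)}$ and $n^{-2s/(4s+d)}$ we construct two priors. One concentrates on null laws in $\mathcal P$. The other concentrates on laws in $\mathcal P$ whose distance from the model is at least $\ell^{-C}$ times the rate. We show that the total variation distance between the two mixtures of sample laws tends to zero, which proves the theorem. Steps 1–5 treat the first rate and Step 6 the second.

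*Step 1: construction.* Put

$$R=\lfloor n^{1/(2\bar s+d)}\rfloor,\quad A=\ell^2,\quad K=\lceil\ell\rceil,\quad D=4K^3A^2,\quad V=D^2\ell^2,\quad a_n=\ell^{-C_*}\sqrt{R/n}.$$

The constant $C_*$ is chosen large, and no constant $C$ in Steps 1–5 depends on it.

Let $\lambda=(\omega,j)$ range over $\omega\in\{0,\dots,\lfloor R/(8d)\rfloor\}^{d-1}$ and integers $j\in[R/4,R/2]$. There are $J\asymp R^d$ such indices. Put $u_\omega(x)=Rx_1+\omega'(x_2,\dots,x_d)'$. For $d=1$ there is a single $\omega$, and $u_\omega(x)=Rx$.

Fix the following smooth, compactly supported functions:

- a probability density $f_0$ on $(1,2)$;
- an even probability density $H$ on $(-1,1)$ with $\hat H\ge0$;
- a kernel $\mathcal K$ on $(-1,1)$ with integral one and vanishing moments of orders $1,\dots,M+1$;
- a function $F\ge0$ with $F\ge2\|H\|_\infty+1$ on $[0,1]$.

Let $\mathcal K_V=V^{-1}\mathcal K(\cdot/V)$ and $\eta=H-H*\mathcal K_V$. Then $\eta$ is supported in $[-2V,2V]$, is bounded in $L^1$ and $L^\infty$, and has vanishing moments of orders $0,\dots,M+1$.

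For $f\in L^1(\mathbb R)$, let $\mu_\omega[f]$ be the image of the signed measure $f_0(z)f(v)\,dz\,dv$ under the map that sends $(z,v)$ to the coefficients of $x\mapsto z(u_\omega(x)-v)$. It induces the signed conditional density $\mathcal Tf(u_\omega(x),y)$, where

$$\mathcal Tf(u,y)=\int f(u-y/z)f_0(z)\frac{dz}z=\int f(u-v)f_0(y/v)\frac{dv}{|v|}\qquad(y\ne0).$$

For $\theta\in[-D,D]^J$ define the signed measure

$$\mu_\theta=(1-\epsilon)\mu^\circ+a_n\sum_\omega\mu_\omega\Big[F(\cdot/R)+\sum_j\theta_{\omega j}\,\eta(\cdot-j)\Big],$$

where $\epsilon\asymp a_nR^d$ makes the total mass one. Our choices give

$$a_n\sqrt{J/R}\asymp\ell^{-C_*}R^{-\bar s},\qquad R^{-M}\le\epsilon\le C\ell^{-C_*}R^{-p}.\tag{A.7}$$

The conditional density induced by $\mu_\theta$ is

$$p_\theta(y|x)=(1-\epsilon)q(y)+\epsilon\bar p(y|x)+a_n\sum_\lambda\theta_\lambda p_\lambda(y|x),\qquad p_\lambda(y|x)=\mathcal T\eta(u_\omega(x)-j,y).$$

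Here $\bar p$ is a conditional probability density supported in $|y|\le CR$.

The derivative of order $M+2$ of $v\mapsto f_0(y/v)/|v|$ is $O(|y|^{-M-3})$. Taylor's formula and the vanishing moments of $\eta$, together with $|\mathcal T\eta|\le C$, give

$$|\mathcal T\eta(u,y)|\le\ell^C(1+|y|)^{-M-3}\,1\{|u|\le|y|+2V\}.$$

Summing over $\lambda$, and separately integrating the square, we obtain

$$a_nD\sum_\lambda|p_\lambda|\le a_n\ell^CR^{d-1}q\le q/4,\qquad\iint\frac{p_\lambda^2}q\,dy\,dx\le\frac{\ell^C}R.\tag{A.8}$$

So $p_\theta\ge q/2$ defines a law $P_\theta$ for every $\theta$, even if $\mu_\theta$ is not positive. By (A.7), this law has $E|Y|^p\le2$ and $Ew_R(Y)\le C\epsilon$. We draw the $\theta_\lambda$ independently from $\pi_0$ or from $\pi_1$, the laws of Lemma A.7.

*Step 2: $\pi_0$ concentrates on the null.* Under $\pi_0$ we have $\theta_\lambda\ge-1$, so $\sum_j\theta_{\omega j}H(v-j)\ge-2\|H\|_\infty$.

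The sum $\sum_j\theta_{\omega j}(H*\mathcal K_V)(v-j)$ has $O(V)$ centered terms, each of size $O(D/V)$. By Hoeffding's inequality its modulus exceeds $1/2$ with probability at most $2e^{-c\ell^2}$. Its Lipschitz constant in $v$ is $O(D/V)=o(1)$, and it vanishes outside $[0,R]$. A union bound over $\omega$ and integer $v$ shows that w.h.p. its modulus is at most one everywhere. By the choice of $F$, $\mu_\theta$ is then a probability measure.

*Step 3: smoothness.* We have

$$\mathcal F\mu_\omega[f](x,t)=\int e^{itzu_\omega(x)}\hat f(-tz)f_0(z)dz .$$

The part of $\varphi$ generated by $\mu^\circ$ does not depend on $x$. The part generated by $F$ has $x$-derivatives of order $r$ bounded by $C\epsilon$, because $\zeta^r\hat F(\zeta)$ is bounded.

Next, $|\hat\eta(\zeta)|^2\le CV|\zeta|$. By Plancherel's theorem in $x_1$, every $x$-derivative of order $a\in\{0,r\}$ of $\mathcal F\mu_\omega[\eta(\cdot-j)]$ has squared $\|\cdot\|_\varpi$-norm at most $\ell^CR^{2a-1}$. The $\theta_\lambda$ are independent and centered under both priors. So, by Markov's inequality, w.h.p. the corresponding derivatives of the random part of $\varphi$ have norm at most $\ell^Ca_n\sqrt{J/R}\,R^a$.

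By the Poincaré inequality and (A.7), the sieve approximation error on cubes of side $h$ is at most

$$\ell^{C-C_*}R^{-\bar s}\min(1,Rh)^r+C\epsilon h^r=o(1)\,h^s,$$

uniformly in $h\le1$. Hence $P_\theta\in\mathcal P$ w.h.p. under both priors.

*Step 4: $\pi_1$ is separated from the null.* Let $H_1=(-\partial^2)^{M+d}H$, and put

$$\psi_\lambda(x)=H_1(u_\omega(x)-j),\qquad e_\lambda=\pi_1([-D,-A])-1\{\theta_\lambda\le-A\},\qquad\psi=\sum_\lambda e_\lambda\psi_\lambda .$$

The $e_\lambda$ are independent, centered and bounded by one, and $E[e_\lambda\theta_\lambda]\ge A/4$. Lemma A.6 gives $\|\psi\|_{L^2}\le C\sqrt{J/R}$.

We claim that (A.4) holds w.h.p. with $\gamma=\ell/R$. Let $G_\lambda(b)=\int\psi_\lambda(x)k(\tilde x'b)dx$. Each $\psi_\lambda$ vanishes near $x_1=0$ and $x_1=1$. Apply Lemma A.6 and (A.6) twice: once directly, and once after $M+1$ integrations by parts in $x_1$. This gives

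$$\sum_\lambda G_\lambda(b)^2\le\frac C{R|b_1|}\min(1,|b_1|/R)^{2M+2}\le\frac{C\,w_R(|b_1|)^2}{R^2},$$

and $G_\lambda(b)=0$ if $b_1=0$. For fixed $b$, Hoeffding's inequality therefore yields $|G(b)|\le\gamma w_R(|b_1|)$ outside an event of probability $2e^{-c\ell^2}$. We make this uniform by considering three regions.

- On $\{|b_1|\le n^2,\ |b_0|\le2dn^2\}$, both sides are Lipschitz with constant $Cn$. A union bound over a grid of mesh $n^{-M-3}$ proves (A.4) there.
- If $|b_1|>n^2$, then $|G(b)|\le C\|\psi\|_{L^2}/n\le\gamma$ by (A.6).
- In the remaining region $|\tilde x'b|\ge n^2$, so $G$ is exponentially small.

This proves the claim.

Now put $\bar k(u)=\int k(zu)f_0(z)dz$ and $\Gamma_{\lambda\lambda'}=\int\psi_\lambda(x)(\eta*\bar k)(u_{\omega'}(x)-j')dx$. Since $G$ vanishes on the support of $\mu^\circ$ and $|G|\le2\gamma$,

$$E_{P_\theta}[\psi(X)k(Y)]\ge a_n\sum_{\lambda,\lambda'}e_\lambda\theta_{\lambda'}\Gamma_{\lambda\lambda'}-2\gamma\epsilon .$$

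The diagonal entries satisfy $R\,\Gamma_{\lambda\lambda}=\int H_1\,(H*\bar k)+O(1/V)$. The integral is a positive constant, because $\hat H_1\hat H=\zeta^{2M+2d}\hat H^2$ and $\bar k$ has a positive Fourier transform. Lemma A.6 gives $\sum_\lambda\Gamma_{\lambda\lambda'}^2\le C/R^2$ for each $\lambda'$.

The double sum thus has mean at least $cAJ/R$ and variance at most $CD^2J/R^2$. W.h.p. it exceeds half its mean. Inserting this in (A.5) gives

$$c\,a_n\ell^2J/R\le C\ell\sqrt{J/R}\,\rho(P_\theta)+C\ell\,a_nJ/R .$$

By (A.7), $\rho(P_\theta)\ge\ell^{-C_*}R^{-\bar s}$ w.h.p.

*Step 5: the mixtures are close.* Replace $\pi_0$ by $\pi_1$ one coordinate at a time. Fix all coordinates except $\theta_\lambda$, and let $p_*\ge q/2$ be the density at $\theta_\lambda=0$. The likelihood ratio of the sample with respect to $p_*$ is

$$\prod_{l\le n}\big(1+a_n\theta_\lambda(p_\lambda/p_*)(Y_l|X_l)\big),$$

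and $p_\lambda/p_*$ is centered under $p_*$. Expand the product into orthogonal terms and integrate over $\theta_\lambda$. The terms of degree at most $K$ agree under the two priors. By (A.8), for large $C_*$ the squared $L^2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{a>K}\binom na\Big(\frac{a_n^2D^2\ell^C}R\Big)^a\le4\sum_{a>K}\frac1{a!}.$$

Summing over the $J$ coordinates, the total variation distance is at most $CJ/\sqrt{K!}\to0$.

*Step 6: the rate $n^{-2s/(4s+d)}$.* Now take $R=\lceil n^{2/(4s+d)}\rceil$ and $a_n=R^{-s}/\ell$. Let $\phi=\partial_1^{M+1}\phi_0$, with $\phi_0\in C_c^\infty((0,1)^d)$ and $\|\phi\|_{L^2}=1$. For independent random signs $\theta_z$, $z\in\{0,\dots,R-1\}^d$, put

$$\psi(x)=\sum_z\theta_z\phi(Rx-z),\qquad p_\theta(y|x)=q(y)\big(1+a_n\psi(x)k_0(y)\big),\qquad k_0=k-\textstyle\int kq .$$

We have $E|Y|^p\le2$, and the sieve error is at most $Ca_n\min(1,Rh)^r=o(1)h^s$. So $P_\theta\in\mathcal P$.

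By (A.6) and integration by parts, (A.4) holds with $\gamma=CR^{-1/2}$. Moreover $E[\psi(X)k(Y)]=a_n\int k_0^2q$ and $Ew_R(Y)\le CR^{-M}$. Hence (A.5) gives $\rho(P_\theta)\ge ca_n$.

Relative to the null law generated by $\mu^\circ$, the mixed likelihood ratio has second moment at most

$$\cosh(na_n^2R^{-d})^{R^d}\le\exp(n^2a_n^4R^{-d})\to1 .$$

So the total variation distance tends to zero. ∎

### Proofs of Section 3

**Proof of Proposition 3.1.** Take $m\asymp n^{d/(2s+d)}$. On the event of Lemma A.1(b),

$$\|\hat\varphi_m-\varphi\|_{(2)}\le C\|\hat\varphi_m-\varphi_m\|_{(1)}+\|\varphi_m-\varphi\|_{(2)} .$$

On the first half of the sample, $\hat\varphi_m-\varphi_m$ is the projection of $\xi+\varphi-\varphi_m$ onto the sieve. The right side is therefore $O_p(\sqrt{m/n}+m^{-s/d})=O_p(n^{-s/(2s+d)})$. With $e$ as in the proof of Theorem 2.1,

$$T_m=\|\hat\varphi_m-\hat\varphi_m^0\|_{(2)}+\langle e,Z-\hat\varphi_m\rangle_{(2)}\ge\inf_\mu\|\Delta_\mu\|_{(2)}-2\|\hat\varphi_m-\varphi\|_{(2)}+\langle e,\xi\rangle_{(2)} .$$

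The last term is $O_p(n^{-1/2})$. By Lemma A.5 with $\Lambda=0$, w.h.p. the square of the infimum is at least $\rho(P)^2/2-\ell^C/n$. Hence (2.2) holds w.h.p. ∎

### Technical Appendix

**Lemma A.1.** *Let $\bar h=\max_j(\Pi_m)_{jj}$.*

*(a) If $\bar h\le1/9$, the vector $\gamma$ defining $N_m$ exists and is unique. Moreover, $0\preceq N_m\preceq\frac32(\mathrm{Id}-\Pi_m)$ and $\|N_m-\mathrm{Id}+\Pi_m\|_F\le\frac92\bar h\sqrt n$.*

*(b) Let Assumption 2(1) hold and $m=O(n^\zeta)$ with $\zeta<1$. W.h.p. the norms $\|\cdot\|_{(1)}$, $\|\cdot\|_{(2)}$ and $\|\cdot\|_\varpi$ agree on the sieve up to a factor $2$, and each cube contains at most $Cn/m$ observations. On the same event, the entries of $\Pi_m$ and the off-diagonal entries of $N_m$ are at most $Cm/n$ in modulus.*

*Proof.* (a) The vector $\gamma$ solves $\sum_l(\mathrm{Id}-\Pi_m)_{jl}^2\gamma_l=1$ for all $j$. The matrix of this system differs from the identity by a matrix whose absolute row sums are at most $3\bar h\le1/3$. A Neumann series gives existence, uniqueness and $\max_l|\gamma_l-1|\le\frac92\bar h\le\frac12$. Both bounds follow.

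(b) On each cube take a polynomial basis that is orthonormal under the law of $X$. It has a fixed number of elements, each bounded by $C\sqrt m$. By Bernstein's inequality, all half-sample Gram matrices are within $1/2$ of the identity with probability at least $1-Cme^{-cn/m}$. This gives the norm equivalence, the bound on the counts, and $|(\Pi_m)_{jl}|\le\bar h\le Cm/n$. Finally, for $j\ne l$,

$$(N_m)_{jl}=-(\gamma_j+\gamma_l)(\Pi_m)_{jl}+(\Pi_m\operatorname{diag}(\gamma)\Pi_m)_{jl}=O(\bar h).\qquad∎$$

**Lemma A.2.** *Let $g$ be linear and let Assumption 2(1) hold. For all $R\ge1$ and all probability measures $\mu$,*

$$\int w_R(|b_1|)\,\mu(db)\le C\big(Ew_R(Y)+\sqrt R\,\|\Delta_\mu\|_\varpi\big).$$

*Proof.* The function $\chi(y)=(1-y^{-1}\sin y)^{M/2}$ satisfies $\chi\asymp w_1$. Also $1-\chi=\hat h$ for a bounded function $h$ of compact support. The Cauchy–Schwarz inequality gives

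$$\Big|\int E\chi(\tilde X'b/R)\,\mu(db)-E\chi(Y/R)\Big|=\Big|E\int\Delta_\mu(X,t)\,Rh(Rt)\,dt\Big|\le C\sqrt R\,\|\Delta_\mu\|_\varpi .$$

Since the density of $X$ is bounded, $P(|\tilde X'b|\ge c|b_1|)\ge1/2$ for small $c$. Hence $E\chi(\tilde X'b/R)\ge c\,w_R(|b_1|)$. ∎

**Lemma A.3.** *Let $X^*\in[-1,1]^d$ have a density bounded by $C_0$, and let $Y^*$ be any real random variable. For $\beta\in\mathbb R^{d+1}$ put*

$$v(\beta)=E(1+|Y^*-\beta_0-\beta_1'X^*|)^{-2}.$$

*Then $\int v\,d\beta_0=2$. For $0<a\le1$ we have $\int v^{d+1+a}d\beta\le Ca^{-d-1}$, where $C$ depends only on $d$ and $C_0$.*

*Proof.* The first claim is Fubini's theorem. For the second, let $v_0(\beta)=P(|Y^*-\beta_0-\beta_1'X^*|\le1)$. Then

$$v(\beta)\le2\int v_0(\beta_0+y,\beta_1)(1+|y|)^{-2}dy,$$

so by Minkowski's inequality it suffices to treat $v_0$.

Take independent copies $(Y_j^*,X_j^*)$, $0\le j\le d$. For $j\ge1$, let $D_j$ be the distance from $X_j^*$ to the affine hull of its predecessors. Given the preceding copies, $P(D_j\le y)\le C_1y$.

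Suppose that $v_0(\beta)\ge u$. By successive conditioning, with probability at least $(u/2)^{d+1}$ all copies satisfy $|Y_j^*-\beta_0-\beta_1'X_j^*|\le1$ and all $D_j\ge u/(2C_1)$. For given copies, the set of $\beta$ satisfying these $d+1$ inequalities has volume $2^{d+1}/\prod_jD_j$. Integrating over $\beta$ gives

$$(u/2)^{d+1}\operatorname{vol}\{v_0\ge u\}\le2^{d+1}E\prod_{j=1}^d\frac{1\{D_j\ge u/(2C_1)\}}{D_j}\le C\log^d(2/u).$$

Therefore $\int v_0^{d+1+a}\le C\int_0^1u^{a-1}\log^d(2/u)\,du\le Ca^{-d-1}$. ∎

The next lemma is the source of the index $\sigma$ in the upper bound.

**Lemma A.4.** *Let $g$ be linear and let Assumptions 1, 2(1) and 2(3) hold. W.h.p., simultaneously for all probability measures $\mu$,*

$$|\langle\xi,\Delta_\mu\rangle_n|\le\ell^C\big(\delta_n\|\Delta_\mu\|_\varpi+\delta_n^2\big).$$

*Proof.* Put $R=n^{1/(2\sigma+d)}$ and $\lambda_n=\ell/\sqrt{Rn}$. Then

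$$\delta_n^2=R^d/n,\qquad\lambda_nR^{-p}=\ell\delta_n^2,\qquad\lambda_n\sqrt R\le\ell\delta_n,\qquad\lambda_nR\le1 .$$

Fix $\mu^*$ with $\|\Delta_{\mu^*}\|_\varpi\le\rho(P)+1/n$. By Chebyshev's inequality, $|\langle\xi,\Delta_{\mu^*}\rangle_n|\le\ell\|\Delta_{\mu^*}\|_\varpi/\sqrt n$ w.h.p.

Let $\nu=\mu-\mu^*$, so that $\|\mathcal F\nu\|_\varpi\le2\|\Delta_\mu\|_\varpi+1/n$. Lemma A.2 and $Ew_R(Y)\le LR^{-p}$ give

$$|\nu|(|b_1|>R)\le C\big(R^{-p}+\sqrt R\,(\|\Delta_\mu\|_\varpi+1/n)\big).$$

It therefore suffices to show that w.h.p., for all such $\nu$,

$$|\langle\xi,\mathcal F\nu\rangle_n|\le\ell^C\Big(\delta_n\|\mathcal F\nu\|_\varpi+\lambda_n|\nu|(|b_1|>R)+\lambda_nR^{-M}\Big)+C/n.\tag{A.9}$$

*Blocks.* Frequencies with $|t|<1/n$ or $|t|>2\sqrt\ell$ contribute $O(1/n)$. By Hermitian symmetry we need only consider $t>0$. Cover the remaining frequencies by $O(\ell^2)$ disjoint intervals $[\tau,\tau+\tau/\ell)$ with $\tau\le2\sqrt\ell$. For each of them, $\varpi(\tau u)\asymp\varpi(\tau)$ on $|u-1|\le2/\ell$.

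W.h.p. all $X_j$ lie in $[n^{-2},1-n^{-2}]^d$. Cover this cube by $O(\ell^d)$ rectangles $Q$, each side of which is an interval $[2^{-a-1},2^{-a}]$ with $a\ge1$ or its reflection about $1/2$. The concentric double of each $Q$ lies in $[0,1]^d$. There are $O(\ell^{d+2})$ blocks $(Q,\tau)$, and we bound their contributions separately.

*Representation of a block.* Write $Q=x_Q+\Lambda_Q[-1,1]^d$ with $\Lambda_Q$ diagonal, and put $X_j^*=\Lambda_Q^{-1}(X_j-x_Q)$. Let $\nu'$ be the image of $\nu$ under

$$b\mapsto\beta=\big(\tau(b_0+x_Q'b_1),\ \tau\Lambda_Qb_1\big).$$

Then $|\beta_1|\le\ell|b_1|$ and $\mathcal F\nu(x_Q+\Lambda_Qz,\tau u)=\hat\nu'(u,uz)$.

Take a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Define $\Psi$ by

$$\hat\Psi(u,\zeta)=\chi(\ell(u-1))\prod_{a\le d}\chi(\zeta_a/u).$$

Integration by parts gives $|\Psi(\beta)|\le\ell^C(1+|\beta|)^{-M-d-1}$. For $f=\nu'*\Psi$, this bound and Plancherel's theorem, with the substitution $\zeta=uz$, yield

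$$\int_{|\beta_1|>2\ell R}|f|\le\ell^C\big(|\nu|(|b_1|>R)+R^{-M}\big),\qquad\int|f|^2\le\frac{C\|\mathcal F\nu\|_\varpi^2}{|Q|\,\tau\varpi(\tau)}.\tag{A.10}$$

Since $\hat\Psi=1$ on the block, the block contributes $\tau\varpi(\tau)\int fW\,d\beta$. Here

$$W(\beta)=\frac1n\sum_j1\{X_j\in Q\}\big(W_j(\beta)-E[W_j(\beta)\mid X_j]\big),$$

$$W_j(\beta)=\int_1^{1+1/\ell}e^{iu(\beta_0+\beta_1'X_j^*-\tau Y_j)}\,\frac{\varpi(\tau u)}{\varpi(\tau)}\,du .$$

The weight in the last integral is monotone and at most one. Hence $|W_j(\beta)|\le C/(1+|\tau Y_j-\beta_0-\beta_1'X_j^*|)$. Let $v$ be the function of Lemma A.3 for the law of $(\tau Y,X^*)$ given $X\in Q$. Then $|W|\le C$ and $E|W(\beta)|^2\le C|Q|v(\beta)/n$.

*The exceptional set.* Let

$$\mathcal E=\{|\beta_1|\le2\ell R\}\cup\{v\ge1/R\}\cup\{|W|>\lambda_n\}.$$

This set does not depend on $\nu$. We claim that

$$E\int_{\mathcal E}|W|^2d\beta\le\ell^C|Q|R^d/n.\tag{A.11}$$

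The integral of $v$ over the first set is at most $C(\ell R)^d$. By Lemma A.3, its integral over the second is at most $R^{d+1/\ell}\int v^{d+1+1/\ell}\le\ell^CR^d$.

For the third set, suppose that $v(\beta)<1/R$. Apply Bennett's inequality to the real and imaginary parts of $W(\beta)$, and use $\log(1+xy)\ge x\log(1+y)$ for $0\le x\le1$. This gives

$$P(|W(\beta)|>\lambda_n)\le4\exp\Big(-cn\lambda_n\log\Big(1+\frac{c\lambda_n}{v(\beta)}\Big)\Big)\le4\Big(1+\frac1{Rv(\beta)}\Big)^{-c\ell^2}\le e^{-c\ell^2}(Rv(\beta))^{d+2}.$$

By Lemma A.3, the integral of the right side is smaller than any fixed negative power of $n$. Since $|Q|\ge cn^{-2d}$, this proves (A.11).

By Markov's inequality, w.h.p. $\int_{\mathcal E}|W|^2\le\ell^C|Q|\delta_n^2$ for all blocks at once. Finally,

$$\Big|\int fW\Big|\le\Big(\int|f|^2\Big)^{1/2}\Big(\int_{\mathcal E}|W|^2\Big)^{1/2}+\lambda_n\int_{|\beta_1|>2\ell R}|f| .$$

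Insert (A.10), use $\tau\varpi(\tau)\le1$, and sum over the blocks. This gives (A.9). ∎

**Lemma A.5.** *Let $g$ be of VC type, let Assumption 1 hold, and let $\Lambda$ be a bounded, nonrandom, affine functional of $\mu$. With probability at least $1-C/\ell$,*

$$\inf_\mu\{\|\Delta_\mu\|_n^2-\Lambda(\mu)\}\ge\inf_\mu\{\tfrac12\|\Delta_\mu\|_\varpi^2-\Lambda(\mu)\}-C\ell^4/n .$$

*The constant $C$ depends only on the VC dimension.*

*Proof.* Let $\Phi(\mu)$ be the criterion on the right. Choose $\mu_0$ with $\Phi(\mu_0)\le\inf\Phi+n^{-2}$, and put $\Delta=\Delta_{\mu_0}$. Comparing $\mu_0$ with $\mu_0+(\mu-\mu_0)/n$ gives, for every $\mu$,

$$\langle\Delta,\Delta_\mu\rangle_\varpi-\Lambda(\mu)\ge\Phi(\mu_0)+\tfrac12\|\Delta\|_\varpi^2-3/n .$$

Also $\|\Delta_\mu\|_n^2\ge\langle\Delta,\Delta_\mu\rangle_n-\frac14\|\Delta\|_n^2$. Put $\mathcal D=\sup_\mu|\langle\Delta,\Delta_\mu\rangle_n-\langle\Delta,\Delta_\mu\rangle_\varpi|$. Then

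$$\|\Delta_\mu\|_n^2-\Lambda(\mu)\ge\Phi(\mu_0)+\tfrac14\|\Delta\|_\varpi^2-\tfrac54\mathcal D-3/n.\tag{A.12}$$

By linearity, the supremum in $\mathcal D$ may be taken over point masses. The function $h_x(y)=\langle\Delta(x),e^{i\,\cdot\,y}\rangle$ is a difference of two mixtures of translates of $k$. It is therefore continuous with total variation at most $4$, and it is bounded by $\|\Delta(x)\|$.

For each $j$, at most $4n$ thresholds split the line into intervals on which $h_{X_j}$ oscillates by at most $1/n$. By Sauer's lemma, as $b$ varies, the positions of the values $g(X_j,b)$ relative to these thresholds form at most $n^C$ patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$E\sup_b\Big|\frac1n\sum_jh_{X_j}(g(X_j,b))-Eh_X(g(X,b))\Big|\le C\|\Delta\|_\varpi\sqrt{\ell/n}+C/n .$$

The remaining term $\langle\Delta,\varphi\rangle_n$ has variance at most $\|\Delta\|_\varpi^2/n$. So $\mathcal D\le\ell^2\|\Delta\|_\varpi/\sqrt n+\ell/n$ with probability at least $1-C/\ell$. Insert this in (A.12) and complete the square. ∎

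**Lemma A.6.** *Let $h\in C_c^\infty(\mathbb R)$ satisfy $\hat h(\zeta)=O(|\zeta|^d)$ at zero. In the notation of Step 1 above, put $h_\lambda(x)=h(u_\omega(x)-j)$. For all real coefficients $c_\lambda$ and all $f\in L^2([0,1]^d)$,*

$$\Big\|\sum_\lambda c_\lambda h_\lambda\Big\|_{L^2}^2\le\frac CR\sum_\lambda c_\lambda^2,\qquad\sum_\lambda\Big(\int h_\lambda f\Big)^2\le\frac CR\|f\|_{L^2}^2 .$$

*Proof.* The two inequalities are dual, so we prove the first. Put $C_\omega(\zeta)=\sum_jc_{\omega j}e^{i\zeta j}$. Extend the integral over $x_1$ to $\mathbb R$ and apply Plancherel's theorem. The left side is at most

$$\frac1{2\pi R}\int|\hat h(\zeta)|^2\int_{[0,1]^{d-1}}\Big|\sum_\omega C_\omega(\zeta)e^{-i\zeta\omega'z}\Big|^2dz\,d\zeta .$$

Rescale $z$ by $\zeta$ and cover the resulting cube by periods. By Parseval's identity, the inner integral is at most $C(1+1/|\zeta|)^{d-1}\sum_\omega|C_\omega(\zeta)|^2$. Moreover,

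$$|\hat h(\zeta)|^2(1+1/|\zeta|)^{d-1}\le C(1+|\zeta|)^{-2}.$$

Parseval's identity on each period of $C_\omega$ completes the proof. ∎

**Lemma A.7.** *Let $A\ge1$, let $K\ge1$ be an integer, and let $D=4K^3A^2$. There are centered laws $\pi_0$ on $[-1,D]$ and $\pi_1$ on $[-D,D]$ whose first $K$ moments agree, with $\pi_1([-D,-A])\ge1/4$.*

*Proof.* Let $L_0,\dots,L_K$ be the Lagrange polynomials for the nodes $z_j=4KA^2j^2$, $0\le j\le K$. Put $c_j=(L_j(A)+L_j(-A))/2$ and $a=1/(4KA)\le1/4$. For $j\ge1$, with products over $1\le l\le K$, $l\ne j$,

$$c_j=\frac a{2j^2}\prod\frac{l^2}{l^2-j^2}\Big[\prod\Big(1-\frac a{l^2}\Big)-\prod\Big(1+\frac a{l^2}\Big)\Big].$$

The first product has modulus $2(K!)^2/((K-j)!(K+j)!)\le2$, and the bracket has modulus at most $4a$. Hence $|c_j|\le4a^2/j^2$. It follows that $\sum_{j\ge1}|c_j|z_j\le1$, that $\sum_{j\ge1}|c_j|\le1/4$, and that $c_0>0$.

By Lagrange interpolation, the positive measures

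$$\sum_jc_j^+\delta_{z_j}\qquad\text{and}\qquad\tfrac12(\delta_A+\delta_{-A})+\sum_jc_j^-\delta_{z_j}$$

have equal moments of orders $0,\dots,K$. Their common mass lies in $[1,5/4]$, and after normalization their common mean lies in $[0,1]$. Subtracting this mean gives $\pi_0$ and $\pi_1$. ∎
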